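# Parallel Online Clustering of Bandits without Clusters: A Logarithmic Threshold for Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of bandits promises two savings: users learn from one another, and a whole group can be served by one recommendation. Existing guarantees assume that the members of a group have identical or nearly identical preferences. We remove this assumption. A platform serves $n$ users with arbitrary preferences over $K$ items, issues at most $k$ distinct recommendations per round, and competes for $T$ rounds with the best partition into $m$ groups with one item each. We show that the minimax regret has a threshold at $k\asymp m\log n$. If $k=o(m\log n)$, it is $n^{1\pm o(1)}\sqrt{KT}$, essentially the cost of learning every user separately. If $k\ge Cm\log n$, it is $\tilde\Theta\big(n\sqrt{T(m+K/k+Km/n)}\big)$. The lower bounds hold for algorithms with unlimited computation, even when $m$ items include every user's favorite. For linear payoffs in any dimension, we determine the regret on both sides of the threshold up to subpolynomial factors.

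## 1. Introduction

A recommender learns what a user likes by showing her items and observing the response. Linear bandits are the standard model of this process. With a finite catalogue and $d$-dimensional features, learning one user costs regret of order $\sqrt{dT}$. Treating $n$ users separately therefore costs $n\sqrt{dT}$ and may require $n$ different recommendations in each round.

Online clustering of bandits (Gentile et al., 2014) reduces the first cost by pooling users. Cheng, Pan and Maghsudi (2023) address both costs. In their algorithm CLUB-HG, users act in parallel and form coalitions through a hedonic game, and each coalition receives one action. They motivate a cluster as a set of users whom one recommendation serves well. Their analysis needs much more: members of a cluster have the same parameter vector, and different clusters are separated by a gap. They leave non-identical users as future work.

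These two notions of a cluster are far apart, because people who share a favorite item may disagree about everything else. We take the first notion as the definition of the problem. Preferences are arbitrary, the benchmark is the best way to serve the population with $m$ items, and the learner may use $k\ge m$ items per round. We ask whether users can still share the cost of exploration. Our contributions are as follows.

- **A threshold.** With $k=o(m\log n)$, no algorithm gains a polynomial factor over $n\sqrt{dT}$. With one recommendation per group, the gain is at most polylogarithmic. The logarithm familiar from set cover thus appears as a statistical barrier.
- **An optimal algorithm above the threshold.** Our algorithm CLUB-V forms coalitions by randomized votes. With $k\ge Cm\log n$, its regret is $\tilde O\big(n\sqrt{T(m+K/k+Km/n)}\big)$. This is tight for unrelated items.
- **The role of features.** Above the threshold, linear features only cap this rate at $n\sqrt{dT}$, up to subpolynomial factors. In the worst case, one may as well ignore either the features or the other users.

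For example, take $K=d=n$ and $m=\sqrt n$. The minimax regret is $n^{3/2\pm o(1)}\sqrt T$ with $o(\sqrt n\log n)$ recommendations per round, and $\tilde\Theta(n^{5/4}\sqrt T)$ with $C\sqrt n\log n$ of them.

### 1.1. Related Work

Gentile et al. (2014), Li et al. (2019) and Cheng et al. (2023) assume exact, separated clusters. Ghosh et al. (2021) also treat users close to a population average. Pal et al. (2023) and Lee et al. (2023) study latent clusters without features. The strongest result in that line is due to Lu and Zhang (2026). For exact clusters and random arrivals, they obtain regret $\tilde O(\sqrt{m(n+K)N})$ over $N$ interactions. With $k$ unrestricted and $N=nT$, we obtain this rate for parallel users without assuming any clusters. Song et al. (2018) study a limit on distinct recommendations, motivated by broadcast bandwidth.

Our benchmark is a segmentation problem in the sense of Kleinberg et al. (2004). Its offline version contains set cover, whose logarithmic barrier is computational (Feige, 1998). Online submodular maximization (Streeter and Golovin, 2008) learns a menu but does not have to learn which item each user should receive. Azizi et al. (2022) consider a sequence of bandit tasks with a small set of optimal arms, where no parallel budget arises.

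We use several known tools.

- Optimism over assignments comes from Chen et al. (2013), and elimination with maximum-variance sampling appears in Li and Scarlett (2022).
- Threshold greedy is due to Badanidiyuru and Vondrák (2014), and our votes adapt the threshold sampling of Duffield et al. (2005).
- Lee et al. (2023) and Lu and Zhang (2026) sample at several accuracies. The latter also stop early against a baseline.
- Our lower bounds use moment matching (Cai and Low, 2011), square-spaced nodes (Špalek, 2008) and a hidden non-Gaussian direction (Diakonikolas et al., 2017). That low-order intersections need not determine a union is the theme of Linial and Nisan (1990).

## 2. Notation and Preliminaries

The users form the set $V=\{1,\dots,n\}$. The known catalogue $D$ contains at most $K$ items, which are vectors of norm at most one in $\mathbb R^d$. User $i$ has an arbitrary unknown vector $\theta_i$ with $\|\theta_i\|\le1$, and we write $\mu_i(x)=\theta_i^\top x$. Unrelated items correspond to $K=d$ with $D$ the standard basis.

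In round $t\le T$, the learner chooses $x_{i,t}\in D$ for every user, subject to
$$|\{x_{i,t}:i\in V\}|\le k .$$
It observes $a_{i,t}=\mu_i(x_{i,t})+\text{noise}$. Given the past and the current actions, each noise term has mean zero and is 1-sub-Gaussian. The benchmark and the regret are
$$\mathrm{OPT}=\max_{M\subseteq D,\ |M|\le m}\ \sum_{i}\max_{x\in M}\mu_i(x),\qquad R(T)=T\cdot \mathrm{OPT}-\mathbb E\sum_{t,i}\mu_i(x_{i,t}).$$

An instance is *covered* if some $m$ items include a best item of every user. On covered instances, $R(T)$ is the usual regret against full personalization.

The learner knows $m,k,T$. We assume $2\le m\le\min\{k,n,d\}$ and $d\le K$. Let $R^*$ be the minimax regret for the worst catalogue. We put $\ell=C_0\ln(nKT)$ for a large absolute constant $C_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\ell$.

## 3. Online Clustering of Bandits via Voting

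Each user holds a current item $b_i$ and a lower confidence bound $v_i$ on $\mu_i(b_i)$. Users with the same current item form a coalition. A user plays $b_i$ whenever she has no other instruction. The parameters are
$$H=\Big\lfloor\frac{k}{106m}\Big\rfloor,\quad u=\max\Big\{1,\Big\lfloor\min\Big\{\frac k2,\frac n{m\ell}\Big\}\Big\rfloor\Big\},\quad \Lambda=m+\frac Ku+\frac K{2^H},\quad \epsilon_h=2^{H-h}\sqrt{\frac\Lambda T}.$$

**Algorithm 1 (CLUB-V).**

1. *Warm start.* For each user and item, keep the interval $\hat\mu\pm\sqrt{\ell/s}$ clipped to $[-1,1]$. Here $s$ is the number of plays and $\hat\mu$ is their mean. Unplayed pairs have the interval $[-1,1]$.
   - In each round, find an assignment using at most $m$ items that maximizes the sum of the upper endpoints.
   - If its intervals have total width at most $2n\epsilon_0$, take it as $(b_i)$, take the lower endpoints as $(v_i)$, and go to step 2. Otherwise play it.
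2. For $h=1,\dots,H$, run Algorithm 2 with $\epsilon=\epsilon_h$. Skip phases with $\epsilon_h\ge1$.
3. Play $(b_i)$ until the horizon.

### 3.1. Coalition Formation

A user evaluates an item $x$ by a *probe with tolerance* $\Delta$. If $\Delta\ge2$, the probe returns $0$ without playing. Otherwise she plays $x$ until the number $s$ of new plays and their mean $\hat\mu$ satisfy
$$2\sqrt{\ell/s}\le\Delta\qquad\text{or}\qquad \hat\mu+\sqrt{\ell/s}\le v_i .$$
The probe returns her certified gain $g=(\hat\mu-\sqrt{\ell/s}-v_i)_+$.

Accurate probes of all items by all users would be too costly. We therefore draw tolerances at random, so that only about a $1/u$ fraction of the users examine a given item closely. Their reports receive more weight, through the function
$$W_\Delta(y)=\max\{y,u\epsilon\}\,\mathbf 1\{y\ge\Delta\}.$$

**Algorithm 2 (one phase with accuracy $\epsilon$).** Set $\tau=n\epsilon/m$ and mark all items pending. While some item is pending, do the following.

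1. Take a batch of $u$ pending items, or all of them if fewer remain. For every user $i$ and batch item $x$, draw $\Delta_{i,x}=\epsilon\max\{1,uU_{i,x}\}$ with a fresh uniform $U_{i,x}\in[0,1]$.
2. Each user probes the batch items one after another with these tolerances and obtains $g_{i,x}$.
3. Compute the votes $Z(x)=\sum_iW_{\Delta_{i,x}}(g_{i,x})$. Items with $Z(x)<5\tau$ cease to be pending.
4. If some batch item has $Z(x)\ge5\tau$, *admit* one such item $x$, which ceases to be pending. Every user probes it with tolerance $\epsilon/2$. A user who obtains $g>0$ sets $b_i\leftarrow x$ and $v_i\leftarrow v_i+g$.
5. If this phase has made $52m$ admissions, go to step 3 of Algorithm 1.

The budget is always respected. If $H=0$, only $m$ items are used per round. Otherwise there are at most $m+52mH\le k/2$ current items, and at most $u\le k/2$ items are being probed.

## 4. Performance Guarantees

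Complete proofs are in the appendices.

### 4.1. Coalition Formation

Call $\mathrm{OPT}-\sum_iv_i$ the *deficit*. The next two lemmas hold together, throughout the run, with probability at least $1-1/(nT)$.

**Lemma 1 (Probes).** *We always have $-1\le v_i\le\mu_i(b_i)$. Let $\gamma=(\mu_i(x)-v_i)_+$. A probe with tolerance $\Delta$ returns $g\in[\gamma-\Delta,\gamma]$. Its number $s$ of plays satisfies $s\le5\ell/\Delta^2$ and $s\,(v_i-\mu_i(x))_+\le5\ell/\Delta$.*

**Lemma 2 (Progress and stability).** *Every admission increases $\sum_iv_i$ by at least $\tau$. If a phase ends with no pending item, then every coalition $S\subseteq V$ and every item $x$ satisfy*
$$\sum_{i\in S}(\mu_i(x)-v_i)\le2\epsilon|S|+24\tau .\tag{1}$$
*In particular, the deficit is then at most $26n\epsilon$.*

Inequality (1) is an approximate core condition: no group gains much by leaving together for another item.

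### 4.2. Regret Analysis

**Theorem 1 (Upper bounds).** *For all preferences and every $T$, CLUB-V satisfies*
$$R(T)=\tilde O\left(n\sqrt{T\Big(m+\frac Kk+\frac{Km}n+K\,2^{-k/(106m)}\Big)}\right).$$
*It runs in polynomial time if $k\ge106m\lceil\log_2T\rceil$. Moreover, $R^*=\tilde O(n\sqrt{dT})$ for every $k\ge m$.*

*Proof sketch.* Each phase halves the bound on the deficit and adds $O(m)$ items. It uses $O(m+K/u)$ batches, each costing regret $\tilde O(n/\epsilon)$. The warm start only needs an accuracy $2^H$ times coarser than the final one. See Appendix B. □

**Theorem 2 (Lower bounds).** *Let $T\ge d^3$. Even on covered instances, $R^*=\tilde\Omega(n\sqrt{\Lambda^-T})$, where*
$$\Lambda^-=m+\frac{dm}n+\frac d{k-m+1}+d\,2^{-10\sqrt{(k/m)\log_2n}}+\omega\min\Big\{d,\frac Kk+\frac{Km}n\Big\}$$
*and $\omega=\exp(-C\sqrt{\ln n\ln\ell})$ for an absolute constant $C$.*

*Proof sketch.* The fourth term gives the threshold. Let each user like each item independently with probability about $r/m$, so that any $k$ items miss a $2^{-O(kr/m)}$ fraction of the users. Plant $r$ blocks of about $m/r$ items each, and condition every user on liking something in an odd number of blocks. The planted items now serve everybody.

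Only a user who is informed about all $r$ blocks carries any evidence of this parity. The plant therefore stays hidden while each user explores less than about an $n^{-2/r}$ fraction of the catalogue. Balancing the two losses gives $r\approx\sqrt{(m/k)\log n}$. See Appendix C. □

Comparing the two theorems gives our main result.

**Theorem 3 (Threshold).** *Let $T\ge d^3$, and let $K$ and $T$ be polynomially bounded in $n$.*

1. *If $k=o(m\log n)$, then $R^*=n^{1\pm o(1)}\sqrt{dT}$. If $k=m$, then $R^*=\tilde\Theta(n\sqrt{dT})$.*
2. *If $k\ge106\,m\log_2n$, then*
$$R^*=n^{1\pm o(1)}\sqrt{T\min\Big\{d,\ m+\frac Kk+\frac{Km}n\Big\}} .$$
*When $K=d$, this holds up to polylogarithmic factors.*

*Proof.* In part 1, the fourth term of $\Lambda^-$ is $d\,n^{-o(1)}$, and the third equals $d$ when $k=m$. In part 2, $2^{-k/(106m)}\le1/n$, so Theorem 1 gives the upper bound. The first and fifth terms of $\Lambda^-$ match it because $\omega=n^{-o(1)}$. When $K=d$, the first three terms match it. □

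### 4.3. Discussion

**Remark 1 (Similar users).** Suppose the users can be split into $m$ groups, each of parameter diameter at most $\zeta$. Serving each group the favorite item of one member shows that $\mathrm{OPT}\ge\sum_i\max_x\mu_i(x)-2\zeta n$. The regret against full personalization therefore exceeds the bound of Theorem 1 by at most $2\zeta nT$. This requires neither a gap nor knowledge of $\zeta$. For a fixed catalogue, it answers the question of Cheng et al. about non-identical users.

**Remark 2 (Contexts).** The analysis of CLUB-V uses neither linearity nor independence across users. Its items may thus be $K$ recommendation policies acting on an i.i.d. action set shared by all users. We do not determine the minimax rate for the infinite class of linear policies with changing action sets.

**Remark 3 (The window).** The threshold is located up to constant factors. When $k=c\,m\log_2 n$, the threshold terms in Theorems 1 and 2 carry the factors $n^{-c/106}$ and $n^{-10\sqrt c}$. The exact exponent for a fixed small $c$ remains open.

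## 5. Conclusion and Future Work

Users do not need identical preferences to share the cost of exploration. They do need the platform to offer about $\log n$ times as many recommendations as the partition it competes with. The main remaining questions are the exponent inside the threshold window and preferences that change over time.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv, 2022.
- Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
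- Chen, W., Wang, Y., and Yuan, Y. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
- Cheng, X., Pan, C., and Maghsudi, S. Parallel online clustering of bandits via hedonic game. *ICML*, 2023.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Duffield, N., Lund, C., and Thorup, M. Learn more, sample less: Control of volume and variance in network measurement. *IEEE Trans. Inf. Theory*, 2005.
- Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- Gentile, C., Li, S., and Zappella, G. Online clustering of bandits. *ICML*, 2014.
- Ghosh, A., Sankararaman, A., and Ramchandran, K. Adaptive clustering and personalization in multi-agent stochastic linear bandits. arXiv:2106.08902, 2021.
- Kleinberg, J., Papadimitriou, C., and Raghavan, P. Segmentation problems. *J. ACM*, 2004.
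- Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- Li, S., Chen, W., Li, S., and Leung, K.-S. Improved algorithm on online clustering of bandits. *IJCAI*, 2019.
- Li, Z. and Scarlett, J. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 1990.
- Lu, C. and Zhang, Z. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- Pal, S., Suggala, A. S., Shanmugam, K., and Jain, P. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.
- Song, L., Fragouli, C., and Shah, D. Regret vs. bandwidth trade-off for recommendation systems. arXiv:1810.06313, 2018.
- Špalek, R. A dual polynomial for OR. arXiv, 2008.
- Streeter, M. and Golovin, D. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.

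## A. Proof of Lemma 1 and Lemma 2

We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,c]$, then each of the events $X>2\mathbb EX+cz$ and $X<\mathbb EX/2-cz$ has probability at most $e^{-z}$.

For a batch item $x$, let $\gamma_i=(\mu_i(x)-v_i)_+$ at the start of the batch, and put $G(y)=\sum_i\gamma_i\mathbf 1\{\gamma_i\ge y\}$. We work on the event that the following statements hold throughout the run.

**(E1)** Every empirical mean of $s$ plays is within $\sqrt{\ell/s}$ of the true mean.

**(E2)** For every user and batch, $\sum_x\epsilon/\Delta_{i,x}\le\ell$.

**(E3)** For every batch item,
$$\sum_iW_{\Delta_{i,x}}(\gamma_i)\le2G(\epsilon)+\tau,\qquad\sum_iW_{\Delta_{i,x}}(\gamma_i/2)\ge G(2\epsilon)/4-\tau .$$

Each instance of (E1) fails with probability at most $2e^{-\ell/2}$, by the sub-Gaussian martingale bound. The sum in (E2) has independent terms in $[0,1]$ and mean at most $1+\ln u\le\ell/4$. It therefore exceeds $\ell$ with probability at most $e^{-\ell/2}$.

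For (E3), condition on the past, which fixes the $\gamma_i$. The variable $W_\Delta(y)$ equals $0$ if $y<\epsilon$ and equals $y$ if $y\ge u\epsilon$. In between, it equals $u\epsilon$ with probability $y/(u\epsilon)$ and is $0$ otherwise. Hence $\mathbb EW_\Delta(y)=y\mathbf 1\{y\ge\epsilon\}$. If $u=1$, both sums are deterministic. If $u\ge2$, then $u\epsilon\ell\le\tau$, and the Chernoff bound on the random terms gives failure probability at most $2e^{-\ell}$.

At most $\log_2T$ phases are executed, each with at most $K$ batches. A union bound gives total failure probability at most $1/(nT)$.

### A.1. Proof of Lemma 1

By (E1), every value assigned to $v_i$ is a lower bound on the mean of the item assigned to $b_i$. The first value is at least $-1$, and $v_i$ never decreases.

If $\Delta\ge2$, the claims follow from $\gamma\le2$. Otherwise (E1) gives $g\le\gamma$. Stopping by the first rule gives $g\ge\gamma-\Delta$, and stopping by the second gives $\gamma=0$.

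The first rule ensures $s-1\le4\ell/\Delta^2$, so $s\le5\ell/\Delta^2$. If $s\ge2$, the second rule did not apply after $s-1$ plays, so $v_i-\mu_i(x)\le2\sqrt{\ell/(s-1)}$. In all cases,
$$s(v_i-\mu_i(x))_+\le2+2\sqrt{\ell(s-1)}\le5\ell/\Delta .\qquad\square$$

### A.2. Proof of Lemma 2

The function $W_\Delta$ is nondecreasing, so $W_\Delta(g)\le W_\Delta(\gamma)$. We also have $W_\Delta(g)\ge W_\Delta(\gamma/2)$. Indeed, the right side vanishes unless $\gamma\ge2\Delta$, and in that case $g\ge\gamma/2$. By (E3),
$$G(2\epsilon)/4-\tau\le Z(x)\le2G(\epsilon)+\tau .$$

An admitted item therefore has $G(\epsilon)\ge2\tau$. Its probes with tolerance $\epsilon/2$ return at least $\gamma_i/2$ whenever $\gamma_i\ge\epsilon$, so $\sum_iv_i$ grows by at least $\tau$. Afterwards, $\mu_i(x)-v_i\le\epsilon/2$ for every user.

An item with $Z(x)<5\tau$ has $G(2\epsilon)<24\tau$. Thus every item that ceases to be pending satisfies
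$$\sum_i(\mu_i(x)-v_i-2\epsilon)_+\le24\tau .$$
This remains true as the $v_i$ increase, and it implies (1). Summing (1) over the at most $m$ groups of an optimal partition bounds the deficit by $2n\epsilon+24m\tau=26n\epsilon$. □

## B. Proof of Theorem 1

The failure event of Appendix A contributes at most $2$ to the regret, so assume (E1)–(E3).

**Warm start.** The upper endpoints of the chosen assignment sum to at least OPT. Its total width therefore bounds the regret of the round, and it bounds the deficit when the warm start ends.

An interval based on $s$ plays has width at most $3\sqrt{\ell/(s+1)}$. By Cauchy–Schwarz, the widths over $T_0$ played rounds sum to at most $6n\sqrt{\ell KT_0}$. They also sum to at least $2n\epsilon_0T_0$. Hence $\sqrt{T_0}\le3\sqrt{\ell K}/\epsilon_0$, and the regret of the warm start is at most
$$18n\ell K/\epsilon_0\le18n\ell\Lambda/\epsilon_H .$$

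**Phases.** Every executed phase $h$ starts with deficit at most $26n\epsilon_{h-1}=52n\epsilon_h$. This follows from the warm start, from Lemma 2, or from the trivial bound $2n$ when $\epsilon_{h-1}\ge1$. If the phase makes $52m$ admissions, Lemma 2 makes the deficit nonpositive, and no later round has positive regret.

The regret of any round after the warm start is at most
$$\Big(\mathrm{OPT}-\sum_iv_i\Big)_++\sum_i\big(v_i-\mu_i(x_{i,t})\big)_+ .\tag{2}$$
Only probes contribute to the second sum.

Since $\Delta_{i,x}\ge\epsilon$, Lemma 1 and (E2) show that a batch and its admission last at most $(5\ell^2+20\ell)/\epsilon^2$ rounds. In total they add at most $n(5\ell^2+10\ell)/\epsilon$ to the second sum in (2). Their regret is therefore $O(n\ell^2/\epsilon)$.

A phase has at most $\lceil K/u\rceil$ batches without an admission and at most $52m$ with one. Phase $h$ thus costs $O(n\ell^2\Lambda/\epsilon_h)$. The bounds in (2) are nonnegative, so this also holds if the horizon interrupts the phase. Step 3 of Algorithm 1 costs at most $26n\epsilon_HT$. Summing the geometric series gives
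$$R(T)=O\big(n\ell^2\Lambda/\epsilon_H+n\epsilon_HT\big)=O\big(n\ell^2\sqrt{\Lambda T}\big).$$
The stated bound follows from $1/u\le4/k+2m\ell/n$.

Only the warm start involves a hard optimization. If $k\ge106m\lceil\log_2T\rceil$, then $\epsilon_0\ge1$, and the warm start ends immediately with an arbitrary item.

**The bound $\tilde O(n\sqrt{dT})$.** Keep a set of surviving assignments, initially all those that use at most $m$ items. Work in stages of length $N=1,2,4,\dots$. Within a stage, let $A_i$ be the identity plus the sum of $xx^\top$ over user $i$'s plays so far in that stage. Always play a survivor that maximizes $\sum_i\|x_i\|_{A_i^{-1}}$.

For each user, the squared norms $\|x_{i,t}\|_{A_i^{-1}}^2$ at the times of play sum to at most $2d\ln(1+N)$ (Abbasi-Yadkori et al., 2011, Lemma 11). These norms only decrease during a stage. At its end, every survivor therefore satisfies
$$\sum_i\|x_i\|_{A_i^{-1}}\le n\sqrt{2d\ln(1+N)/N}.$$

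The actions of a stage do not depend on its payoffs. So, except with probability $1/(nT)$, all ridge estimates of $\mu_i(x)$ from a stage have error at most $(1+\sqrt\ell)\|x\|_{A_i^{-1}}$. The value of each survivor is then known to within $\beta_N=\tilde O(n\sqrt{d/N})$.

Discard the survivors whose estimate is more than $2\beta_N$ below the best. An optimal assignment survives, and the next stage costs at most $8N\beta_N$. Summing over the stages proves the claim. □

## C. Proof of Theorem 2

We treat the terms of $\Lambda^-$ one at a time. We may discard any case in which the current term is $\tilde O$ of an earlier one. On covered instances, the regret of every user in every round is nonnegative.

In C.1–C.3, the catalogue is the standard basis of $\mathbb R^d$. Payoffs are independent $\pm1$ variables with the stated means.

### C.1. The terms $m$ and $dm/n$

We use the classical lower bound of Auer et al. (2002, Theorem 5.1 and its proof). Suppose there are $A\ge2$ arms and $N\ge A$ plays. One uniformly random arm has mean $c\sqrt{A/N}$, for a small constant $c$, and the others have mean zero. Then every learner has expected regret $\Omega(\sqrt{AN})$. Extra arms known to have mean zero do not help.

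Give each user an independent instance of this kind on the first $m$ items. The total regret is $\Omega(n\sqrt{mT})$.

Alternatively, form $m$ groups of $\lfloor n/m\rfloor$ identical users, and set $\theta_i=0$ for any remaining users. Give each group an independent instance on all $d$ items, with $N=T\lfloor n/m\rfloor$. The total regret is $\Omega(\sqrt{mdnT})$. Both constructions are covered.

### C.2. The term $d/(k-m+1)$

Put $q=k-m+1$. By C.1, we may assume that $n/m$, $d/m$ and $d/q$ exceed a large constant. We may also assume that the algorithm has regret at most $nT/(4m)$ on all covered instances, since $nT/(4m)\ge n\sqrt{dT}/4$. Set
$$r=\lceil\log_2(20n)\rceil,\qquad N=\lfloor40qT/d\rfloor\le T/2,\qquad\epsilon=1/(2r^2\sqrt N).$$

**Two similar distributions.** Let $J+r$ be binomial with parameters $2r$ and $1/2$. Let $\nu_0$ and $\nu_1$ be the laws of $\epsilon(1-J^2)$ given that $J$ is odd and even, respectively. Both are supported in $[-\epsilon r^2,\epsilon]$. The law $\nu_0$ has no mass above zero, whereas
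$$\nu_1(\{\epsilon\})=2\tbinom{2r}r4^{-r}\ge1/\sqrt r .$$
The finite difference of order $2r$ annihilates polynomials of lower degree. Hence $\nu_0$ and $\nu_1$ have the same moments of every order below $r$.

Draw $\mu$ from one of these laws, and then draw $N$ payoffs with mean $\mu$. Their density relative to the uniform law on $\{\pm1\}^N$ is $\sum_{S}\mathbb E[\mu^{|S|}]\prod_{s\in S}y_s$. By Cauchy–Schwarz and Parseval, the total variation distance between the two cases is at most
$$\Big(\sum_{j\ge r}\tbinom Nj(4N)^{-j}\Big)^{1/2}\le2^{1-r}\le\frac1{10n}.\tag{3}$$

**The instances.** Form $m-1$ groups of $\lfloor n/(2m)\rfloor$ users. Group $j$ has mean $1$ on item $j$ and mean $0$ elsewhere. Call these $m-1$ items *reserved*.

The other users, at least $n/2$ of them, have mean $0$ on the reserved items. Under $P_0$, their remaining means are drawn independently from $\nu_0$. Under $P_x$, the unreserved item $x$ uses $\nu_1$ instead. All these instances are covered. They also have $\|\theta_i\|\le1$, because $d\le4N$.

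**The regret.** Omitting a reserved item for one round costs at least $n/(4m)$. Under $P_0$, the expected number of such omissions is thus at most $T$. So the expected number of pairs consisting of a round and an unreserved item used in it is at most $2qT$.

There are at least $d/2$ unreserved items. By Markov's inequality, one of them, say $x$, is used in at most $N$ rounds with $P_0$-probability at least $0.9$. This event depends on the payoffs of $x$ only through each user's first $N$ of them. By (3), it has $P_x$-probability at least $0.8$.

By Chebyshev's inequality, with $P_x$-probability at least $0.9$, at least $n/(4\sqrt r)$ users have mean $\epsilon$ on $x$. The regret under $P_x$ is therefore at least
$$0.7\cdot\frac n{4\sqrt r}\cdot\frac{\epsilon T}2=\tilde\Omega\big(n\sqrt{dT/q}\big).$$

### C.3. The threshold term

Put $\kappa=k/m$ and $L=\log_2n$. If $\kappa>L$, the term is at most $dm/n$, so assume $\kappa\le L$. Let
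$$r=\lceil\sqrt{L/\kappa}\rceil\le2\sqrt{L/\kappa}.$$
If $r>m$, then $k=\tilde O(1)$ and C.2 suffices. Otherwise define
$$w=\lfloor m/r\rfloor,\quad B=\lfloor d/m\rfloor,\quad\delta=2^{-k/w},\quad\eta=\frac{(10n)^{-2/r}}{576},\quad\ell_0=\ln(20n).$$
These satisfy
$$wB\ge\frac d{4r},\qquad\delta\ge2^{-4\sqrt{\kappa L}},\qquad\sqrt\eta\ge\frac{2^{-\sqrt{\kappa L}}}{240}.\tag{4}$$
We may assume
$$d\ge160rk,\qquad\eta B\ge\ell_0,\qquad n\delta\ge16\ln\big(10(d+1)^k\big).\tag{5}$$
Indeed, if one of the first two inequalities fails, the term is $\tilde O(m)$. If the third fails, it is $\tilde O(dm/n)$.

**The instances.** Form $r$ blocks, each consisting of $w$ bins of $B$ items. Items outside the bins have mean zero. For an item in a bin, set $\mu_i(x)=\epsilon\beta_{i,x}$, where $\epsilon^2=\eta wB/T$ and the bit $\beta_{i,x}$ says whether user $i$ *likes* $x$. Since $T\ge d^3$, we have $\epsilon\le1/2$ and $\|\theta_i\|\le1$.

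Under $P_0$, the bits are independent Bernoulli($p$) variables, where $(1-p)^w=1/2$. In particular, $pw\le1$.

Let $M$ contain one item from each bin, and let $M_j$ be its part in block $j$. Put $h_{i,j}=1$ if user $i$ likes nothing in $M_j$, and $h_{i,j}=-1$ otherwise. Under $P_0$, these are independent fair signs. Define the prior $P_M$ by its density relative to $P_0$:
$$\prod_{i}\Big(1-\prod_{j=1}^rh_{i,j}\Big).$$
Under $P_M$, the users are independent and each likes an item of $M$. Since $|M|\le m$, the instances are covered.

**Step 1: a menu that misses half of $M_1$ misses many users.** Let $S$ be a set of at most $k$ items with $|S\cap M_1|\le w/2$. Under $P_0$, given that user $i$ likes nothing in $S$, the signs $h_{i,j}$ are independent with means $2^{|S\cap M_j|/w}-1\in[0,1]$. The first of these means is at most $\sqrt2-1$. Hence
$$P_M(i\text{ likes nothing in }S)\ge(1-p)^k(2-\sqrt2)\ge\delta/2 .$$
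By Chernoff's inequality, fewer than $n\delta/4$ users are missed by $S$ with probability at most $e^{-n\delta/16}$. By (5) and a union bound, with $P_M$-probability at least $0.9$, every such $S$ misses at least $n\delta/4$ users.

**Step 2: each user's posterior moves little.** Under $P_0$, the likelihood of a transcript factorizes over the pairs $(i,x)$. The bits therefore remain independent given the transcript. Let $\pi_{i,x}$ be their posterior means, and put
$$Q_i=\sum_x(\sqrt{\pi_{i,x}}-\sqrt p)^2 .$$
Sums and products over $x$ range over the items in the bins. We bound $Q_i$ using two expectations.

First, $\prod_x\frac{1+\pi_{i,x}}{1+p}$ is the posterior mean of $\prod_x\frac{1+\beta_{i,x}}{1+p}$, so its expectation is $1$.

Second, consider a play of an item whose current posterior is $\pi$. The payoff $y$ has probability $(1+\epsilon\pi y)/2$, and it multiplies $1/\pi$ by $(1+\epsilon\pi y)/(1+\epsilon y)$. This factor has conditional mean
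$$1+\frac{\epsilon^2(1-\pi)^2}{1-\epsilon^2}\le1+2\epsilon^2 .$$
Hence $\mathbb E_0\prod_x(p/\pi_{i,x})\le e^{2\epsilon^2T}$.

By Markov's inequality, with $P_0$-probability at least $0.9$, every user satisfies
$$\sum_x\ln\frac{1+\pi_{i,x}}{1+p}\le\ell_0,\qquad\sum_x\ln\frac p{\pi_{i,x}}\le2\epsilon^2T+\ell_0 .\tag{6}$$

Now define
$$\psi(\pi)=\ln\frac{1+\pi}{1+p}+\frac p{1+p}\ln\frac p\pi,\qquad\text{so that}\qquad\psi'(\pi)=\frac{1-p/\pi}{(1+\pi)(1+p)} .$$
The derivative of $(\sqrt\pi-\sqrt p)^2$ is $1-\sqrt{p/\pi}$. It has the same sign as $\psi'$ and at most four times its magnitude. Both functions vanish at $p$, so $(\sqrt\pi-\sqrt p)^2\le4\psi(\pi)$. With (5) and (6), this gives
$$Q_i\le8(\ell_0+p\epsilon^2T)\le16\eta B .\tag{7}$$

**Step 3: the transcript hides $M$.** By posterior independence, the likelihood ratio of a transcript is
$$\frac{P_M}{P_0}=\prod_i\Big(1-\prod_jg_{i,j}\Big)\ge1-\sum_i\prod_j|g_{i,j}|,\qquad g_{i,j}=2\prod_{x\in M_j}(1-\pi_{i,x})-1\in[-1,1].\tag{8}$$
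Since $2(1-p)^w=1$, we have $|g_{i,j}|\le2\sum_{x\in M_j}|\pi_{i,x}-p|$. Also,
$$|\pi-p|\le(\sqrt\pi-\sqrt p)^2+2\sqrt p\,|\sqrt\pi-\sqrt p| .$$

Fix a transcript satisfying (6), and draw $M$ uniformly. Cauchy–Schwarz and (7) give
$$\mathbb E_M|g_{i,j}|\le\frac2B\Big(Q_i+2\sqrt{pwBQ_i}\Big)\le6\sqrt{Q_i/B}\le(10n)^{-1/r}.$$
The parts $M_j$ are independent, so the sum in (8) has mean at most $0.1$.

**Step 4: the regret.** Let $S_t$ be the set of items used in round $t$. Let $\mathcal B_M$ be the event that $|S_t\cap M_1|\le w/2$ in at least half of the rounds.

For a fixed transcript, $\mathbb E_M|S_t\cap M_1|\le k/B$. Two applications of Markov's inequality show that $\mathcal B_M$ fails for at most a fraction $4k/(wB)\le0.1$ of the choices of $M$. Summing (8) over the transcripts that satisfy (6) gives
$$\mathbb E_MP_M(\mathcal B_M)\ge0.9\,(0.9-0.1)>0.7 .$$

So for some $M$, both $\mathcal B_M$ and the event of Step 1 hold with $P_M$-probability at least $0.6$. By (4), the regret under $P_M$ is at least
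$$0.6\cdot\frac T2\cdot\frac{n\delta}4\cdot\epsilon=\Omega\Big(2^{-5\sqrt{\kappa L}}\,n\sqrt{dT/r}\Big).$$
This proves the fourth term.

### C.4. The last term

Put $\lambda=\min\{d,K/\min\{k,n/m\}\}$, which is at least half of the minimum in $\Lambda^-$. By C.1, we may assume $\lambda\ge40\ell$. In this part the noise is standard Gaussian. Set
$$A=\sqrt\ell,\quad r=\Big\lceil\sqrt{\tfrac{\ln n}{\ln\ell}}\Big\rceil,\quad\alpha=(200A)^{-r},\quad\rho=\frac{(20n)^{-2/r}}{16\ell},\quad\sigma^2=\frac{\rho\lambda}{2\ell T},\quad N=\frac{20T}\lambda\le\frac T2 .$$
For a suitable constant $C$, we have $\alpha^2\rho=\tilde\Omega(\omega)$. We may assume $n\alpha\ge80m$, since otherwise $dm/n\ge\alpha\lambda/80$.

**A perturbed Gaussian.** Let $c_0,\dots,c_{r-1}$ be the Lagrange weights such that $f(3A)=\sum_jc_jf(j/r)$ for all polynomials $f$ of degree below $r$. They satisfy
$$|c_j|\le\frac{(3Ar)^{r-1}}{j!\,(r-1-j)!}\le(6eA)^r .$$
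Let $U_y$ be the uniform law on $[y,y+1/r]$, and define
$$\nu=\mathcal N(0,1)+\alpha\Big(U_{3A}-\sum_jc_jU_{j/r}\Big).$$
The correction on $[0,1]$ has density at most $\alpha r(6eA)^r<0.2$ in absolute value, which is below the Gaussian density there. So $\nu$ is a probability law with mass at least $\alpha$ on $[3A,4A]$. It agrees with the Gaussian outside $[0,4A]$ and in all moments of order below $r$.

Consider Brownian motion on $[0,\rho]$ with a random drift $\xi$, drawn from $\nu$ or from $\mathcal N(0,1)$. The endpoint is a sufficient statistic, and after scaling it has law $\mathcal N(\sqrt\rho\,\xi,1)$. Its density relative to $\mathcal N(0,1)$ has the Hermite expansion $\sum_j\mathrm{He}_j(y)(\sqrt\rho\,\xi)^j/j!$. The $j$-th moments of the two drift laws differ by at most $2(4A)^j$. By Cauchy–Schwarz, the total variation distance between the two path laws is at most
$$\Big(\sum_{j\ge r}(16\ell\rho)^j/j!\Big)^{1/2}\le\frac1{10n}.\tag{9}$$

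**The instances.** Choose $K-1$ unit vectors $z\in\mathbb R^{d-1}$ whose pairwise inner products are at most $\sqrt{\ell/d}\le1/4$ in absolute value. Normalized random sign vectors have this property with positive probability. The items are the zero vector and the vectors $(1,z)/\sqrt2$. User $i$ has $\theta_i=\sqrt2\sigma(-2A,\zeta_i)$, so her mean on item $z$ is $\sigma(\langle\zeta_i,z\rangle-2A)$.

Draw hidden items $z_1,\dots,z_{m-1}$ independently and uniformly. Each user independently has type $0$ with probability $1/2$, and otherwise a uniform type in $\{1,\dots,m-1\}$.

- For type $0$, the vector $\zeta_i$ is standard Gaussian.
- For type $c\ge1$, its component $\xi_i$ along $z_c$ has law $\nu$. Its orthogonal part is an independent standard Gaussian.

Call this prior $P$. Gaussian tail bounds give an event $\mathcal V$ of probability at least $0.9$ on which three things hold: every $|\xi_i|\le4A$; every Gaussian part has norm at most $A\sqrt d$; and its inner product with every $z$ is at most $A$.

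On $\mathcal V$, we have $\|\theta_i\|^2\le4\sigma^2\ell d\le1$. Also, a user can have positive mean only on the hidden item of her own type. The instance is thus admissible, and it is covered by the hidden items and the zero item.

**Each hidden item stays hidden.** Fix $c\ge1$. Let $\mathcal B_c$ be the event that no user of type $c$ plays $z_c$ more than $N$ times. Let $P^c$ be the prior in which users of type $c$ have Gaussian $\xi_i$ instead.

Under $P^c$, the transcript is independent of $z_c$. Given the transcript and $z_c$, each user has type $c$ with probability at most $1/m$, because types $0$ and $c$ behave identically. Apply Markov's inequality to the number of rounds that use $z_c$, and separately to the number of its plays by users of type $c$. This gives
$$P^c(\mathcal B_c\text{ fails})\le\frac{T\min\{k,n/m\}}{(K-1)N}\le0.1 .$$

When a user of type $c$ plays $z$, the part of her payoff that involves $\xi_i$ and the noise is $f\xi_i+\mathcal N(0,1)$, where $f=\sigma\langle z,z_c\rangle$. For $f\ne0$, generate this as $1/f$ times the next increment, of duration $f^2$, of a Brownian motion with drift $\xi_i$. For $f=0$ and for the zero item, use fresh noise.

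On $\mathcal B_c$, each such user consumes Brownian time at most $\sigma^2(T\ell/d+N)\le\rho$. By (9), all these paths on $[0,\rho]$ can be coupled under $P$ and $P^c$ with failure probability at most $0.1$. Hence $P(\mathcal B_c)\ge0.8$.

**The regret.** By Chebyshev's inequality, with probability at least $0.9$, at least $n\alpha/(4m)$ users of type $c$ have $\xi_i\ge3A$. On $\mathcal V\cap\mathcal B_c$, each of them loses at least $\sigma AT/2$. Summing over $c$, the expected regret restricted to $\mathcal V$ is at least
$$(m-1)\cdot0.6\cdot\frac{n\alpha}{4m}\cdot\frac{\sigma AT}2=\Omega\big(n\sqrt{\alpha^2\rho\,\lambda T}\big)=\tilde\Omega\big(n\sqrt{\omega\lambda T}\big).$$
The event $\mathcal V$ depends only on the instance, so some covered instance has at least this regret. This completes the proof of Theorem 2. □
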